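# The Number–Degree Trade-off for Polynomial Safety Certificates under High-Relative-Degree Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The small-gain theorem of Lyu, Xu and Hong verifies two interconnected constraints of relative degree $r$ with an invariant set defined by $2r$ inequalities. This paper studies how far that number can be reduced when the inequalities are polynomial. We take the $2r$ barrier variables as the state and work on the cube $[-1,1]^{2r}$. A certificate must contain the original invariant set there, but may violate the constraints by a tolerance $\theta$. For every such interconnection with locally Lipschitz dynamics, fewer than $2r$ polynomials need total degree $\Omega(\log(1/\theta))$ as $\theta\to0$, so they never suffice at zero tolerance. For an explicit family with cubic rates and loop gain at most $1/2$, the least total degree of a certificate with at most $k<2r$ polynomials is

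$$\Theta\big(k+3^{2r-k}\log(1/\theta)\big),$$

uniformly in $r$, $k$ and $\theta\le1/50$. At a fixed tolerance, a single polynomial thus needs degree of order $9^r$, although $2r$ linear ones suffice. The lower bounds allow arbitrary Boolean combinations of inequalities and any test of invariance.

## I. Introduction

Safety verification asks for a proof that a system never violates its constraints. Barrier functions supply such proofs in the form of invariant sets. Polynomial barrier functions can be sought by sum-of-squares (SOS) optimization, whose cost is polynomial in the dimension as long as the degree is fixed [2]. It is therefore important to know which degree is needed.

Small-gain methods assemble a safety proof from proofs for the subsystems. Early results of this kind combine the individual barrier functions into one [3], [4], and a recent theorem for general networks uses the minimum of the safety indicators [5]. A constraint of relative degree $r>1$ is usually handled by a chain of $r$ functions [6], [7]. Lyu, Xu and Hong [1] proved a small-gain theorem for two such chains, each generated by an input-to-state safety barrier function (ISSf-BF). They identified the construction of a single compositional barrier function as a main difficulty, and avoided it by keeping all $2r$ inequalities.

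Several results suggest that removing inequalities has a price. Vector barrier certificates can succeed where scalar polynomial ones fail [8], [9], and polynomial Lyapunov functions can require exponential degree [10]. An exact description of an $n$-dimensional polyhedron with a vertex takes at least $n$ polynomial inequalities [11]. A single polynomial that recognizes a quadrant down to scale $\theta$ needs degree of order $\log(1/\theta)$ [12], [13]. These results do not settle the matter for [1]. The invariant set is not prescribed, the safe set has only two faces, and any number of polynomials between $1$ and $2r$ may be used.

We address two questions:

- Can a better invariant set do with fewer than $2r$ polynomials?
- If a small violation is tolerated, what does each removed polynomial cost?

The answers, for the certificates defined in Section II, are as follows.

- At zero tolerance, $2r$ polynomials are necessary for every interconnection considered, whatever its gains and however much slack its barrier inequalities have.
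- For a family with rates $s^\nu$, where $\nu\ge3$ is odd, the least total degree with at most $k<2r$ polynomials has order $k+\nu^{2r-k}\log(1/\theta)$. At a fixed tolerance $\theta\le1/50$, only $O(\log r)$ inequalities can be removed if the degree is to remain polynomial in $r$.
- The matching upper bound is compositional. One certificate serves all systems that satisfy the barrier inequalities of this family.

Section II proves the general lower bound and Section III the trade-off. Section IV revisits the pendulums of [1], and Section V concludes. The proofs of the lemmas and theorems are in the appendices.

**Notations.** An extended class $K_\infty$ function is an increasing homeomorphism of $\mathbb R$ that fixes $0$. Its restriction to $[0,\infty)$ is of class $K_\infty$. The *total degree* of a list of polynomials $P_1,\dots,P_k$ is $\sum_i\deg P_i$, and its *sign vector* at $x$ is $(\operatorname{sgn}P_i(x))_i\in\{-1,0,1\}^k$. For vectors $\varepsilon$ and $y$, the product $\varepsilon y$ is taken entrywise.

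## II. Polynomial Certificates under High-Relative-Degree Safety Constraints

### A. Interconnections and Certificates

Let $r\ge2$ and $n=2r$. Consider

$$
\dot\eta_{i,j-1}=-\alpha_{i,j}(\eta_{i,j-1})+\eta_{i,j},\qquad \eta_{i,r}:=w_i(t,x,u_i),\tag{1}
$$

for $i=1,2$ and $j=1,\dots,r$, with inputs $u_i$ and state

$$x=(x_1,\dots,x_n)=(\eta_{1,0},\dots,\eta_{1,r-1},\eta_{2,0},\dots,\eta_{2,r-1}).$$

The *rates* $\alpha_{i,j}$ are locally Lipschitz extended class $K_\infty$ functions. The $w_i$ are continuous, and locally Lipschitz in $x$. The safety constraints are $h_i:=\eta_{i,0}\ge0$.

This is the interconnection of [1] when the barrier variables form the state. We allow time dependence to accommodate reference signals. The ISSf-BF conditions of [1] are

$$
w_i(t,x,u_i)\ge\phi_i(h_{3-i})-\gamma_i(|u_i|),\qquad i=1,2,\tag{2}
$$

with $\phi_i$ of extended class $K_\infty$ and $\gamma_i$ of class $K_\infty$. A cascade has $\phi_2=0$. Put $\Gamma_i=\alpha_{i,1}^{-1}\circ\cdots\circ\alpha_{i,r}^{-1}\circ\phi_i$. The small-gain condition of [1] requires that

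$$
|\Gamma_1\circ\Gamma_2(s)|<|s|,\qquad s\ne0,\tag{3}
$$

remain true when each of the $2r+2$ factors is followed by $\mathrm{Id}+\varsigma$, for some extended class $K_\infty$ function $\varsigma$. For zero input, the invariant set in [1, Theorem 2] is the orthant $\mathcal S=[0,\infty)^n$.

We work on the operating region $\mathcal D=[-1,1]^n$ and set $\mathcal X=\mathcal S\cap\mathcal D=[0,1]^n$.

**Definition 1.** For $\theta>0$, a set $K\subseteq\mathcal D$ is a *$\theta$-certificate* if

1. $\mathcal X\subseteq K$;
2. $h_1>-\theta$ and $h_2>-\theta$ on $K$;
3. every zero-input solution with $x(0)\in K$ remains in $K$ as long as it remains in $\mathcal D$.

It is an *exact certificate* if, moreover, $h_1,h_2\ge0$ on $K$.

**Definition 2.** A list of real polynomials *describes* $K$ if its sign vector at each $x\in\mathcal D$ determines whether $x\in K$. We write $d_k(\theta)$ for the least total degree of a list of at most $k$ polynomials that describes some $\theta$-certificate, and set $d_k(\theta)=\infty$ if there is none.

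Whenever $\mathcal S$ is invariant, $\mathcal X$ is an exact certificate, and $d_{2r}(\theta)\le2r$ for all $\theta$.

**Remark 1.** The first requirement says that a replacement for $\mathcal S$ loses none of the initial states already verified in $\mathcal D$. The definitions are otherwise generous. They allow unions, intersections and complements, place no bound on coefficients, do not count the faces of $\mathcal D$, and prescribe no differential inequality.

### B. Certificates with Fewer Than $2r$ Polynomials

Both lower bounds rest on the following lemma.

**Lemma 1.** Let $I_1,\dots,I_m$ be compact intervals of positive lengths $\Lambda_1,\dots,\Lambda_m$, and let $P_1,\dots,P_k$ be real polynomials in $m>k$ variables. Suppose that their sign vectors at $y$ and $\varepsilon y$ differ whenever $y\in(0,\infty)^m$, $\ln y_j\in I_j$ for all $j$, and $\varepsilon\in\{-1,1\}^m$ has a negative entry. Then

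$$
\sum_{i=1}^k\deg P_i\ \ge\ \Big(3\sum_{j=1}^m\frac{2^j}{\Lambda_j}\Big)^{-1}.\tag{4}
$$

**Proof.** Given in Appendix I. ∎

The proof joins two familiar ideas. One is the counting of sign characters behind Bröcker's work on the number of inequalities [14]. The other is that one monomial dominates a polynomial away from its tropical hypersurface [15].

**Theorem 1.** For every system (1) there is $\theta_0>0$ such that

$$
d_k(\theta)\ge\frac{\ln(1/\theta)}{12\cdot4^r(r^2+1)}\qquad\text{for all }1\le k<2r,\ \ 0<\theta\le\theta_0.
$$

In particular, no exact certificate is described by fewer than $2r$ polynomials.

**Proof.** Given in Appendix II. ∎

**Remark 2.** For $k=1$, the logarithmic order already follows from Sherstov's bound [13], applied in the $(h_1,h_2)$-plane. That argument fails at $k=2$, because two linear inequalities describe the quadrant. The other $2r-2$ polynomials in Theorem 1 are forced by the dynamics.

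## III. Number–Degree Trade-off for Safety Verification

Theorem 1 leaves open the possibility that a modest tolerance makes the removal of inequalities cheap. We now show that it can be exponentially expensive, and determine the cost up to constant factors.

### A. Merging Technique

The next lemma replaces several inequalities by one in a way that preserves invariance.

**Lemma 2.** For $j=1,\dots,\ell$, let $\sigma_j\in(0,1]$, and let $m_j\ge1$ and $p_j\ge3$ be integers with $\sum_j9^{-p_j}\le1/2$. Put $L=\sum_jm_j\log_2(8/\sigma_j)$. There is a polynomial $F(q_1,\dots,q_\ell)$ with

$$
\deg F\le\sum_{j=1}^\ell\big(2m_j+2p_j\lceil L/m_j\rceil\big)\tag{5}
$$

such that

- (i) $F(q)<0$ if $\min_jq_j\le0$;
- (ii) $F>0$ on $\prod_j[\sigma_j,1]$;
- (iii) at each zero $q\in[0,1]^\ell$ of $F$, all $\partial_jF(q)$ are positive and $\sum_j\partial_jF(q)(\sigma_j-q_j)>0$.

**Proof.** Given in Appendix III. ∎

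The sign properties (i) and (ii) come from Newman's rational functions [16], used as by Beigel, Reingold and Spielman [12]. We add a weighted reciprocal product to obtain (iii).

To apply the lemma, suppose that $q_1,\dots,q_n$ are affine functions of $x$, with $q_j\le1$ on $\mathcal D$ and $q_j\ge\sigma_j>0$ on $\mathcal X$. Suppose also that, for zero input and some $M>0$,

$$
\dot q_j\ge M(\sigma_j-q_j)\quad\text{whenever }x\in\mathcal D\text{ and }q_1,\dots,q_n\ge0.\tag{6}
$$

Define

$$
K_\ell=\{x\in\mathcal D:\ F(q_1,\dots,q_\ell)\ge0,\ q_{\ell+1}\ge0,\dots,q_n\ge0\}.\tag{7}
$$

This closed set contains $\mathcal X$ by (ii), and $q_1,\dots,q_\ell>0$ on it by (i). By (6) and (iii), any defining polynomial that vanishes at a point of $K_\ell$ has a strictly positive time derivative there. Hence a zero-input solution cannot leave $K_\ell$ while it remains in $\mathcal D$.

### B. Trade-off Theorem under the Small-Gain Condition

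Fix an odd integer $\nu\ge3$ and $g\in[0,1/2]$, and take

$$
\alpha_{i,j}(s)=s^\nu,\qquad\phi_1(s)=s,\qquad\phi_2(s)=(gs)^{\nu^n},\qquad\gamma_i(s)=s.\tag{8}
$$

Then $\Gamma_1\circ\Gamma_2(s)=gs$. Inserting factors $(1+\epsilon)\mathrm{Id}$ multiplies this gain by a constant that tends to $1$ as $\epsilon\to0$, so the small-gain condition of [1] holds. The choice $w_i=\phi_i(h_{3-i})+u_i$ satisfies (2). With zero input it gives

$$
\dot x_j=-x_j^\nu+x_{j+1}\quad(1\le j\le n),\qquad x_{n+1}:=(gx_1)^{\nu^n}.\tag{9}
$$

**Theorem 2.** Let $0<\theta\le1/50$ and $1\le k<2r$.

(i) System (9) satisfies

$$d_k(\theta)\ge\frac{\nu^{2r-k-1}}{54}\,\ln\frac1{3\theta}.$$

(ii) There are $k$ polynomial inequalities of total degree at most

$$k+193\,\nu^{2r-k+1}\log_2\frac2\theta$$

that define a $\theta$-certificate for every system (1) satisfying (2) with the data (8).

Consequently, for system (9),

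$$
d_k(\theta)=\Theta\big(k+\nu^{2r-k}\log(1/\theta)\big),\tag{10}
$$

with constants depending only on $\nu$.

**Proof.** Given in Appendix IV. ∎

**Remark 3 (Consequence for SOS Methods).** For $g=0$ and $\nu=3$, system (9) is a cascade with a cubic vector field and coefficients $\pm1$. It has an exact certificate with $2r$ linear inequalities. At tolerance $1/50$, one or two polynomials need degree of order $9^r$, and $r$ polynomials still need total degree of order $3^r$. The growth is therefore not caused by the high degree of $\phi_2$, which is present only when $g>0$.

**Remark 4 (Choice of Coordinates).** For $j<r$, the derivative $h_i^{(j)}$ is a polynomial in $x$ of degree at most $1+j(\nu-1)\le r\nu$. Thus (i) also holds for polynomials in the outputs and their first $r-1$ derivatives, after division by $r\nu$.

**Remark 5 (Scope).** The bounds concern polynomial degree. They do not apply to nonpolynomial barrier functions such as $\min_jx_j$, or to sets that contain only part of $\mathcal X$.

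**Remark 6 (Mechanism).** A deficit of size $(3\theta)^{\nu^{j-1}}$ in $x_j$ can grow into a violation of size $\theta$ in $x_1$. A certificate must therefore detect the sign of $x_j$ over a range of logarithmic length proportional to $\nu^{j-1}$. The construction spends $k-1$ linear inequalities on the most sensitive coordinates and merges the rest. Lemma 1 shows that no description improves on this by more than a constant factor.

Allowing the single barrier function to have its own chain of length $r$ does not remove the exponential cost.

**Corollary 1.** Consider (9) with $g=0$ and $0<\theta\le1/50$. Let $B_0$ be a polynomial, and let $B_j=\dot B_{j-1}+c_jB_{j-1}$ with constants $c_j$. If $\{x\in\mathcal D:B_0,\dots,B_{r-1}\ge0\}$ is a $\theta$-certificate, then

$$\deg B_0\ge\frac{\nu^{r-1}}{54r}\ln\frac1{3\theta}-r\nu.$$

**Proof.** Each $B_j$ with $j<r$ has degree at most $\deg B_0+r\nu$. Apply Theorem 2(i) with $k=r$. ∎

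## IV. Illustrative Example

Consider the two spring-coupled pendulums of [1, Section IV]. Here $r=2$, and $h_i$ is the angle of pendulum $i$ minus its lower limit. With the parameters used there, the decentralized safety filters enforce

$$
\dot h_i=-20h_i+\eta_{i,1},\qquad\dot\eta_{i,1}\ge-10\eta_{i,1}+0.3\,h_{3-i}.
$$

The closed loop has the form (1), and $x$ is an invertible affine function of the angles and angular velocities. Four linear inequalities give an exact certificate. By Theorem 1, no three polynomials do, whatever their degrees.

Now let $0<\theta\le1$ and $q_j=(x_j+\theta)/2$. Where all $q_j\ge0$, we have $\dot q_j\ge9.5\theta-20q_j$ for $j=1,3$, and $\dot q_j\ge4.85\theta-10q_j$ for $j=2,4$. Thus (6) holds with $M=20$ and $\sigma_j=\theta/5$. Apply (7) with $\ell=4$, $m_j=1$ and $p_j=3$. Together with Theorem 1, this gives, for all sufficiently small $\theta$,

$$
\frac{\ln(1/\theta)}{960}\le d_3(\theta)\le d_2(\theta)\le d_1(\theta)\le32+96\log_2\frac{40}\theta,
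$$

whereas $d_4(\theta)\le4$.

## V. Conclusions

When the barrier variables form the state, the $2r$ inequalities of [1] cannot be replaced by fewer polynomials without giving up verified initial states or accepting a violation. For the power-rate family (9), accepting a violation $\theta\le1/50$ permits $k<2r$ polynomials, at a total degree of order $k+\nu^{2r-k}\log(1/\theta)$. For polynomial certificates, the difficulty of constructing a single compositional barrier function is therefore intrinsic.

## Appendix I: Proof of Lemma 1

Discard any zero polynomials. Let $d$ be the total degree, and suppose that (4) fails. For each $P=\sum_\beta c_\beta y^\beta$ in the list, define

$$\Phi_P(z)=\max_{c_\beta\ne0}\big(\ln|c_\beta|+\beta\cdot z\big).$$

On a line parallel to a coordinate axis, $\Phi_P$ is convex and piecewise affine with slopes in $\{0,\dots,\deg P\}$. It therefore has at most $\deg P$ corners.

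Put $\Delta_j=3\cdot2^{j-1}$. Call $z$ *good* if, for every $P$ and $j$, the function $\Phi_P$ is affine on the segment with midpoint $z$ and half-length $\Delta_j$ parallel to the $j$th axis. By Fubini's theorem, the points of $\prod_jI_j$ that are not good occupy a fraction at most

$$d\sum_j\frac{2\Delta_j}{\Lambda_j}=3d\sum_j\frac{2^j}{\Lambda_j}<1.$$

Choose a good $z\in\prod_jI_j$ and set $y_j=e^{z_j}$.

Fix $P$, and let $\beta$ attain the maximum defining $\Phi_P(z)$. On each of the $m$ segments, the affine function indexed by $\beta$ lies below the affine function $\Phi_P$ and meets it at the midpoint. The two therefore coincide on the segment. Evaluating at the endpoints gives, for every other exponent $\mu$ of $P$,

$$|c_\mu|y^\mu\le e^{-3N(\mu)}|c_\beta|y^\beta,\qquad N(\mu):=\max_j2^{j-1}|\mu_j-\beta_j|.$$

Here $N(\mu)$ is a positive integer. Since $2a+1\le3^a$ for integers $a\ge0$, the number of $\mu$ with $N(\mu)=N$ is at most

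$$\prod_j\big(2\lfloor N2^{1-j}\rfloor+1\big)\le9^N.$$

As $\sum_{N\ge1}(9e^{-3})^N<1$, the monomial indexed by $\beta$ exceeds all the others together in absolute value. Hence

$$\operatorname{sgn}P(\varepsilon y)=\operatorname{sgn}(c_\beta)\,\varepsilon^\beta\qquad\text{for all }\varepsilon\in\{-1,1\}^m.$$

Let $\beta(i)$ be the exponent so obtained for $P_i$. The map $\varepsilon\mapsto(\varepsilon^{\beta(i)})_i$ is a homomorphism from a group of order $2^m$ to one of order at most $2^k<2^m$. Its kernel contains some $\varepsilon$ with a negative entry. The sign vectors at $y$ and $\varepsilon y$ then agree, a contradiction. ∎

## Appendix II: Proof of Theorem 1

Choose $M\ge1$ that bounds $|w_i(t,x,0)|$ on $[0,1]\times\mathcal D$ and is a Lipschitz constant for all rates on $[-1,1]$. Then $|\dot x_j|\le2M$ in $\mathcal D$ for $t\le1$. Thus zero-input solutions starting in $[-1/2,1/2]^n$ remain in $\mathcal D$ for $t\le1/(4M)$.

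Along such a solution, $\alpha_{i,j}(\eta_{i,j-1}(t))=a(t)\eta_{i,j-1}(t)$ for a measurable function $a$ with values in $[0,M]$. Therefore

$$\eta_{i,j-1}(t)=e^{-\int_0^ta}\,\eta_{i,j-1}(0)+\int_0^te^{-\int_s^ta}\,\eta_{i,j}(s)\,ds.$$

Substituting successively for $j=r,\dots,1$ yields, for $t\le1/(4M)$,

$$
h_i(t)=\sum_{j=0}^{r-1}\kappa_{i,j}(t)\,\eta_{i,j}(0)\frac{t^j}{j!}+R_i(t),\tag{11}
$$

where $1/2\le e^{-Mt}\le\kappa_{i,j}(t)\le1$ and $|R_i(t)|\le Mt^r$.

Write $\theta=\tau^{r^2+1}$. Choose $\theta_0$ so that $\theta\le\theta_0$ implies $\tau^{1/2}\le1/(2\,r!\,(r+M+1))$. Consider the initial states with

$$
\tau^{(r-j)^2+1/2}\le|\eta_{i,j}(0)|\le\tau^{(r-j)^2},\qquad i=1,2,\quad0\le j<r.\tag{12}
$$

Suppose that some $\eta_{i,p}(0)$ is negative, and take $t=\tau^{2(r-p)}\le1/(4M)$. We have the identity

$$(r-j)^2+2j(r-p)=(j-p)^2+r^2-p^2.$$

By this identity, each term of (11) with $j\ne p$ has modulus at most $\tau^{r^2-p^2+1}$. The case $j=r$ bounds the remainder by $M$ times that quantity. The term with $j=p$ is at most $-\tau^{r^2-p^2+1/2}/(2\,r!)$. Consequently,

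$$
h_i(t)\le\tau^{r^2-p^2}\Big(-\frac{\tau^{1/2}}{2\,r!}+(r+M)\tau\Big)\le-\tau^{r^2-p^2+1}\le-\theta.
$$

A state satisfying (12) thus lies in a given $\theta$-certificate exactly when all its coordinates are positive. Lemma 1 applies with $m=2r$ and

$$\Lambda_j=\tfrac12\ln(1/\tau)=\frac{\ln(1/\theta)}{2(r^2+1)}.$$

Since $\sum_{j=1}^{2r}2^j<2\cdot4^r$, the stated bound follows.

An exact certificate is a $\theta$-certificate for every $\theta>0$. Letting $\theta\to0$ proves the last assertion. ∎

## Appendix III: Proof of Lemma 2

Put $L_j=\lceil L/m_j\rceil$ and

$$\rho_j(s)=\prod_{a=0}^{L_j-1}\frac{2^{-a}-s}{2^{-a}+s}.$$

Each factor has modulus below $1$ for $s>0$, and above $1$ for $s<0$ away from its pole. For $s\in[2^{-L_j},1]$, some factor lies in $[0,1/3]$, so $|\rho_j(s)|\le1/3$. For $s>0$, the product rule gives

$$|s\rho_j'(s)|\le\sum_a\frac{2\cdot2^{-a}s}{(2^{-a}+s)^2}\le2\sum_a\min\{2^as,(2^as)^{-1}\}\le8.$$

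Hence $\psi_j:=\rho_j^{2p_j}$ satisfies

$$
0\le\psi_j(s)\le9^{-p_j},\qquad|s\psi_j'(s)|\le48p_j9^{-p_j}\le\tfrac12\qquad(2^{-L_j}\le s\le1).\tag{13}
$$

Define

$$W(q)=\prod_j\Big(\frac{\sigma_j}{8q_j}\Big)^{2m_j}=\frac{2^{-2L}}{\prod_jq_j^{2m_j}},\qquad V(q)=W(q)+\sum_j\psi_j(q_j),$$

and let

$$E(q)=\prod_j\Big(q_j^{2m_j}\prod_{a=0}^{L_j-1}(2^{-a}+q_j)^{2p_j}\Big),\qquad F_0=(1-V)E.$$

Then $F_0$ is a polynomial obeying (5). We will take $F=F_0-\delta$ for a small $\delta>0$.

*Signs.* If $E(q)\ne0$ and some $q_j<0$, then $E(q)>0$ and $V(q)>1$. By continuity, $F_0\le0$ wherever $\min_jq_j\le0$. This gives (i) for every $\delta>0$.

If $q\in(0,1]^\ell$ and $W(q)\le1$, then $q_j^{m_j}\ge\prod_iq_i^{m_i}\ge2^{-L}$, so $q_j\ge2^{-L_j}$ for all $j$. Thus (13) applies and $\sum_j\psi_j(q_j)\le1/2$. This has two consequences. The set $Z=\{q\in(0,1]^\ell:V(q)\le1\}$ is compact. Also, $F_0>0$ on $\prod_j[\sigma_j,1]$, where $W\le1/64$.

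*Derivatives.* Let $q\in Z$ satisfy $F_0(q)=0$. Then $V(q)=1$, so $1/2\le W(q)\le1$. By (13),

$$\kappa_j:=-q_j\partial_jV=2m_jW-q_j\psi_j'(q_j)\in\Big[\frac{m_j}2,\frac{5m_j}2\Big].$$

Let $m=\sum_jm_j$. The weighted arithmetic–geometric mean inequality gives

$$\sum_jm_j\frac{\sigma_j}{q_j}\ge8m\,W^{1/(2m)}\ge\frac{8m}{\sqrt2}>5m.$$

At $q$ we have $\partial_jF_0=E\kappa_j/q_j>0$, and

$$\sum_j\partial_jF_0\,(\sigma_j-q_j)=E\sum_j\kappa_j\Big(\frac{\sigma_j}{q_j}-1\Big)\ge\frac E2\Big(\sum_jm_j\frac{\sigma_j}{q_j}-5m\Big)>0.$$

By continuity and compactness, these strict inequalities for $\nabla F_0$ hold throughout $Z\cap\{F_0\le\delta\}$ when $\delta$ is small. Choose such a $\delta$ below the minimum of $F_0$ on $\prod_j[\sigma_j,1]$. Then $F=F_0-\delta$ satisfies (ii). Every zero of $F$ in $[0,1]^\ell$ has $F_0=\delta>0$ and so lies in $Z$, which gives (iii). ∎

## Appendix IV: Proof of Theorem 2

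### A. The Lower Bound (i)

For $1\le j\le n+1$, put $b_j=(3\theta)^{\nu^{j-1}}$. Then $b_{j+1}=b_j^\nu$ and $b_1\le0.06$. Let

$$Q=\{x:|x_j|\le b_j^{2/3}\text{ for }1\le j\le n\}\subseteq\mathcal D.$$

On $Q$ we also have $|x_{n+1}|\le b_{n+1}^{2/3}$. The vector field (9) therefore does not point outward on any face of $Q$, and $Q$ is forward invariant.

**Claim 1.** If $x(0)\in Q$ and $x_m(0)\le-b_m$ for some $m\le n$, then $x_1(t)\le-\theta$ for some $t\ge0$.

**Proof of Claim 1.** The case $m=1$ is immediate, so let $m\ge2$. While $x_m\in[-b_m,-b_m/3]$,

$$\dot x_m\le b_m^\nu+b_m^{2\nu/3}\le2b_m^2.$$

Hence $x_m\le-b_m/3$ on $[0,T]$, where $T=1/(3b_m)$.

Suppose that $j<m$ and $x_{j+1}\le-b_{j+1}/3$ on $[t',T]$. On this interval, $y=x_j/b_j$ satisfies

$$\dot y\le-b_j^{\nu-1}\big(y^\nu+\tfrac13\big).$$

The right side is negative for $y\ge-1/3$. Splitting the following integral at $0$ and $1$ gives

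$$\int_{-1/3}^\infty\frac{dy}{y^\nu+1/3}\le\frac98+3+\frac12=\frac{37}8.$$

Whatever the value of $y(t')$, we therefore have $x_j\le-b_j/3$ from time $t'+\frac{37}8b_j^{1-\nu}$ until time $T$.

Apply this for $j=m-1,\dots,1$. Each delay is at most $b_1^4<1/100$ times the preceding one, so their sum is less than

$$5b_{m-1}^{1-\nu}=\frac{5b_{m-1}}{b_m}\le\frac{0.3}{b_m}<T.$$

Thus $x_1(T)\le-b_1/3=-\theta$. ∎

Now suppose that at most $k$ polynomials describe a $\theta$-certificate $K$. Restrict them to the last $k+1$ coordinates by setting the others to zero. This does not increase their degrees. Consider the points of this subspace with

$$b_m\le|x_m|\le b_m^{2/3},\qquad m=n-k,\dots,n.$$

If these $k+1$ coordinates are all positive, the point lies in $\mathcal X\subseteq K$. Otherwise Claim 1 excludes it from $K$. Lemma 1 applies with

$$\Lambda_j=\tfrac13\nu^{n-k-2+j}\ln\frac1{3\theta},\qquad j=1,\dots,k+1.$$

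Since $\sum_{j\ge1}(2/\nu)^j=2/(\nu-2)\le6/\nu$, we obtain

$$3\sum_j\frac{2^j}{\Lambda_j}\le\frac{54}{\nu^{n-k-1}\ln(1/(3\theta))},$$

which proves (i).

### B. The Upper Bound (ii)

For $1\le j\le n+1$, put $e_j=2(\theta/2)^{\nu^{j-1}}$. Then $e_1=\theta$ and $e_j^\nu\ge4e_{j+1}$. For $j\le n$, define

$$q_j=\frac{x_j+e_j}2,\qquad\sigma_j=\frac{e_{j+1}}\nu.$$

We have $q_j\le1$ on $\mathcal D$ and $q_j\ge e_j/2\ge\sigma_j$ on $\mathcal X$.

Let $x\in\mathcal D$ satisfy $q_1,\dots,q_n\ge0$, and let the input be zero. Then (2) gives $w_1\ge-e_{r+1}$ and $w_2\ge-(g\theta)^{\nu^n}\ge-e_{n+1}$. The function $s^\nu$ has Lipschitz constant $\nu$ on $[-1,1]$, so for every $j$,

$$\dot x_j\ge-x_j^\nu-e_{j+1}\ge e_j^\nu-\nu(x_j+e_j)-e_{j+1}\ge2e_{j+1}-2\nu q_j.$$

This is (6) with $M=\nu$.

Take $\ell=n-k+1$, $m_j=2^{\ell-j}$ and $p_j=\ell-j+3$, so that $\sum_j9^{-p_j}<1/2$. The set $K_\ell$ in (7) is defined by $k$ inequalities and does not depend on the $w_i$. On it, $h_1>-\theta$ and $h_2\ge-e_{r+1}>-\theta$. By Section III-A, it is a $\theta$-certificate.

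It remains to count the degree. Put $\lambda=\log_2(2/\theta)>6$. Then

$$\log_2(8/\sigma_j)=\log_2(4\nu)+\nu^j\lambda\le2\nu^j\lambda,$$

and so

$$L\le2\lambda\nu^\ell\sum_{a\ge0}(2/\nu)^a\le6\lambda\nu^\ell.$$

Since $L/m_j\ge1$, we have $\lceil L/m_j\rceil\le2L/m_j$. By (5),

$$\deg F\le2^{\ell+1}+4L\sum_{a\ge0}(a+3)2^{-a}=2^{\ell+1}+32L\le193\lambda\nu^\ell.$$

The other $k-1$ polynomials are linear, which proves (ii).

### C. The Order (10)

In view of (i) and (ii), it suffices to show that $k\le55\,d_k(\theta)$. Suppose that an optimal list contains $k'\le k$ nonconstant polynomials. Then $k'\ge1$, because a certificate is neither empty nor all of $\mathcal D$. Clearly $d_k(\theta)\ge k'$. Moreover, (i) and $k\le n-1$ give

$$d_k(\theta)=d_{k'}(\theta)\ge\frac{\nu^{k-k'}}{54}\ge\frac{k-k'}{54}.$$

Hence $k=k'+(k-k')\le55\,d_k(\theta)$. ∎

## References

[1] Z. Lyu, X. Xu and Y. Hong, "Small-gain theorem for safety verification under high-relative-degree constraints," arXiv:2204.04376, 2022.

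[2] S. Prajna, A. Jadbabaie and G. J. Pappas, "A framework for worst-case and stochastic safety verification using barrier certificates," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[3] Z. Lyu, X. Xu and Y. Hong, "Small-gain theorem for safety verification of interconnected systems," *Automatica*, vol. 139, 2022.

[4] P. Jagtap, A. Swikir and M. Zamani, "Compositional construction of control barrier functions for interconnected control systems," in *Proc. HSCC*, 2020.

[5] J. Wang, T. Liu and Z.-P. Jiang, "Input-to-state safety and small-gain theorems for large-scale nonlinear systems," arXiv:2611.13718, 2026.

[6] W. Xiao and C. Belta, "High-order control barrier functions," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[7] X. Tan, W. Shaw Cortez and D. V. Dimarogonas, "High-order barrier functions: Robustness, safety and performance-critical control," *IEEE Trans. Autom. Control*, vol. 67, 2022.

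[8] A. Sogokon, K. Ghorbal, Y. K. Tan and A. Platzer, "Vector barrier certificates and comparison systems," in *Proc. Formal Methods*, 2018.

[9] M. A. Oumer, V. Murali and M. Zamani, "Vector certificates for ω-regular specifications," arXiv:2603.00379, 2026.

[10] Y. Zhao, T. Zhao and T. Gan, "Limits of polynomial converse Lyapunov theory: Global nonexistence and exponential degree complexity," arXiv:2612.03890, 2026.

[11] M. Grötschel and M. Henk, "On the representation of polyhedra by polynomial inequalities," arXiv:math/0203268, 2002.

[12] R. Beigel, N. Reingold and D. Spielman, "PP is closed under intersection," *J. Comput. Syst. Sci.*, vol. 50, 1995.

[13] A. A. Sherstov, "The intersection of two halfspaces has high threshold degree," *SIAM J. Comput.*, vol. 42, 2013.

[14] L. Bröcker, "On basic semialgebraic sets," *Expo. Math.*, vol. 9, 1991.

[15] M. Avendaño, R. Kogan, M. Nisse and J. M. Rojas, "Metric estimates and membership complexity for Archimedean amoebae and tropical hypersurfaces," *J. Complexity*, vol. 46, 2018.

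[16] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, 1964.
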